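# Convexity of quadratic chance constraints with Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a convex quadratic constraint $\|Vx\|^2+2q^Tx\le 0$ whose data $(V,q)$ are jointly Gaussian and which must hold with probability at least $1-\varepsilon$. If $q$ and the rows of $V$ are independent, the feasible set is convex for all $\varepsilon\le\varepsilon_0$, whatever the dimensions, means and row covariances. Here $\varepsilon_0>0$ is an absolute constant, which we do not compute. For correlated data we identify a parameter $\kappa(V)$ that measures how far the covariance matrices of the vectors $Vx$ stay from rank one. The constraint is convex for every Gaussian linear term once $\kappa(V)\log(1/\varepsilon)$ exceeds an absolute constant. If $\varepsilon<1/2$ and $\kappa(V)\log(1/\varepsilon)\le 1/2$, it is nonconvex for some Gaussian linear term involving one additional variable. We apply these results to factor models, least squares, channel equalization and estimation.

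## 1. Problem formulation

A convex quadratically constrained program (QCP) with individual chance constraints has the form

$$\begin{array}{ll}\text{minimize}& c^Tx\\ \text{subject to}& \mathbf P\big(\|V_ix\|^2+2q_i^Tx\le 0\big)\ge 1-\varepsilon_i,\quad i=1,\dots,l,\\ & x\in X,\end{array}\tag{1}$$

where $X\subset\mathbf R^n$ is convex and each pair $(V_i,q_i)$ is jointly Gaussian, possibly with singular covariance. Constant terms, inside or outside the norm, are included by fixing one coordinate of $x$ to be 1. Dropping the index $i$, the chance constraint reads $\rho_\varepsilon(x)\le 0$, where

$$\rho_\varepsilon(x)=\min\big\{t:\ \mathbf P\big(\|Vx\|^2+2q^Tx>t\big)\le\varepsilon\big\}.\tag{2}$$

Robust optimization replaces such a constraint by the requirement that the inequality hold throughout an uncertainty set. Ben-Tal and Nemirovski [1] showed that ellipsoidal sets lead to semidefinite programs. Goldfarb and Iyengar [7] found structured sets, including confidence regions for factor models, that lead to second-order cone (SOC) programs. A confidence region yields a conservative approximation of (1), as do the convex approximations of Nemirovski and Shapiro [16]. In this paper we ask for which covariance structures (1) is itself a convex program.

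A single linear constraint is convex for $\varepsilon\le1/2$ [13, 21]. Prékopa [18] and Burkauskas [3] extended this to linear systems whose row covariances and cross-covariances are multiples of one matrix. Henrion and Strugarek [10] treated linear systems with independent rows, with a threshold on $\varepsilon$ that depends on the data. Van Ackooij and Malick [20] and Laguel et al. [14] proved convexity of nonlinear constraints for small $\varepsilon$ under generalized concavity hypotheses. Their thresholds involve the radial distribution of the noise, and hence its dimension.

The closest work is that of Lubin, Bienstock and Vielma [15]. They proved convexity for $\varepsilon\le1/2$ when there is one random square and the linear term is deterministic. They observed that a sum of two independent random squares can give a nonconvex set at $\varepsilon=0.455$, and left small $\varepsilon$ open.

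In Section 2 we prove convexity below an absolute threshold when $q$ and the rows of $V$ are independent. For an arbitrary Gaussian $V$ we determine the threshold for the worst linear term, up to an absolute factor in $\log(1/\varepsilon)$. Section 3 applies these results to chance-constrained versions of the models in [7]. Section 4 concludes.

## 2. Covariance structures

### 2.1. Independent and correlated rows

Let $\Sigma\succeq0$ have eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. We call $\Sigma$ *$\kappa$-spread* if

$$\Big(\sum_{j\ge2}\sigma_j^2\Big)^{1/2}\ge\kappa\,\sigma_1 .\tag{3}$$

For a Gaussian matrix $V$ with $n$ columns, let $\kappa(V)$ be the largest $\kappa\in[0,1]$ such that $\operatorname{Cov}(Vx)$ is $\kappa$-spread for every $x\in\mathbf R^n$. A matrix with no rows has $\kappa=1$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $V\in\mathbf R^{m\times n}$ and $q\in\mathbf R^n$ be jointly Gaussian. Let $I$ be a possibly empty set of rows of $V$, each independent of all the remaining entries of $(V,q)$, and let $V_J$ consist of the other rows. If*

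$$\kappa(V_J)\log(1/\varepsilon)\ge C_0,$$

*then $\rho_\varepsilon$ is a convex function on $\mathbf R^n$.*

Put $\varepsilon_0=e^{-C_0}$. Throughout, $\xi$ denotes a standard Gaussian vector.

**Corollary 1.** *Let $\varepsilon\le\varepsilon_0$.*

(a) *If $q$ and the rows of $V$ are independent, then $\rho_\varepsilon$ is convex.*

(b) *The $(1-\varepsilon)$-quantile $N_\varepsilon(y,r)$ of $\big(\sum_{i=1}^m(y_i+r_i\xi_i)^2\big)^{1/2}$ is a norm on $\mathbf R^{2m}$. It is nondecreasing in each $|y_i|$ and each $|r_i|$.*

(c) *The $(1-\varepsilon)$-quantile of $\|L\xi\|$ is a norm on the matrices $L$ of any given size.*

*Proof.* Part (a) is the case $J=\emptyset$. Applying it with $x=(y,r)$ shows that $N_\varepsilon$ has convex sublevel sets. Moreover, $N_\varepsilon$ is positively homogeneous, positive away from the origin, and invariant under sign changes of single coordinates. This proves (b). The quantile in (c) is the symmetric gauge function $N_\varepsilon(0,\cdot)$ applied to the singular values of $L$. It is therefore a norm by von Neumann's theorem [2, Chapter IV]. □

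The next result shows that $\kappa(V)$ is the right parameter for every $V$ when the linear term is unrestricted. A zero column of $V$ corresponds to a variable that enters only the linear term. Appending one does not change $\kappa(V)$.

**Theorem 2.** *Let $V$ be any Gaussian matrix with a zero column. If $\varepsilon<1/2$ and $\kappa(V)\log(1/\varepsilon)\le1/2$, then there is a vector $q$, jointly Gaussian with $V$, for which $\{x:\rho_\varepsilon(x)\le0\}$ is not convex.*

**Corollary 2.** *Let $V$ be a Gaussian matrix with a zero column. The following are equivalent.*

(a) *For all sufficiently small $\varepsilon$, the chance constraint is convex for every $q$ jointly Gaussian with $V$.*

(b) *There is no $x$ for which $\operatorname{Cov}(Vx)$ has rank exactly one.*

*Proof.* Write $Vx=\mathbf E Vx+L(x)\xi$. The matrices $L(x)$ form a linear space, and compactness of its unit sphere shows that (b) is equivalent to $\kappa(V)>0$. Now apply Theorems 1 and 2. □

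*Remark 1.* If the covariance matrix of the entries of $V$ has condition number $K$, then $\kappa(V)\ge\min\{1,\sqrt{m-1}/K\}$. Highly singular covariances are also covered. Let $V=V_0+\sum_{j=1}^k\xi_jV_j$. The $m\times k$ matrices of rank at most one form a cone of dimension $m+k-1$. Hence $\kappa(V)>0$ for generic $V_j$ whenever $n\le(m-1)(k-1)$. In particular, two random factors suffice if $m>n$.

*Remark 2.* Independence of the rows does not by itself give convexity. The quantile of $\max_{i=1,2}(y_i+r_i\xi_i)$ is nonconvex in $(y,r)$ for every $\varepsilon$. To see this, let $\Phi$ be the normal distribution function, $\psi=\log\Phi$, and $\Phi(a)^2=1-\varepsilon$. Take $r=(1+\tau,1-\tau)$ and $y=-ar+\delta(\tau,-\tau)$. At $\tau=0$, the log-probability that the maximum is nonpositive has first derivative zero and second derivative $4\delta\psi'(a)+2\delta^2\psi''(a)$. For small $\delta>0$ this is positive, so the quantile has a strict local maximum.

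The proof of Theorem 1 expresses the second derivative of $\rho_\varepsilon$ through integrals over a quadric. An exponential change of measure moves that quadric to the center of the distribution, where we prove the required inequality.

### 2.2. Densities of convex quadratic functions

Below, $C$ and $c$ denote positive absolute constants, and $\|\cdot\|_r$ is the $L^r$ norm of a random variable. All polynomials have degree bounded by an absolute constant. We use three standard facts, each valid in every dimension.

- **(F1)** For fixed $r<\infty$, a polynomial $P(\xi)$ satisfies $\|P\|_r\le C\|P\|_2$ [12, Chapter 5].
- **(F2)** A nonzero quadratic polynomial satisfies $\mathbf P(|P|\le\eta)\le C(\eta/\|P\|_2)^{1/2}$ [4].
- **(F3)** The distribution function of a convex function of $\xi$ is log-concave [17].

Let $f(\xi)$ be a quadratic polynomial in which some coordinate occurs only through a nonzero linear term. For a polynomial $P$, let $D_P(t)$ be the density of the signed measure $\mathbf E[P\,\mathbf 1_{f\in dt}]$. Integrating out that coordinate shows that $D_P(t)$ is smooth in $t$ and in the coefficients, and that $D_1>0$. Gaussian integration by parts gives the second of the identities

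$$D_{Pf}(t)=tD_P(t),\qquad D'_{P\,\partial_1f}=D_{\partial_1P-\xi_1P}.\tag{4}$$

We call $f$ *normalized* if

$$f=\sum_{i=1}^N\big(\lambda_i(\xi_i^2-1)+b_i\xi_i\big),\qquad \lambda_i\ge0,\qquad v_i:=2\lambda_i^2+b_i^2,\qquad\sum_iv_i=1,\tag{5}$$

and $\lambda_i=0\ne b_i$ for some $i$. Then $f$ has mean 0 and variance 1. We put $A=\operatorname{diag}(\lambda_i)$ and let $*$ be an index with the largest $\lambda_i$.

**Lemma 1.** *There is an absolute constant $c_0\in(0,1]$ such that, for normalized $f$, $|t|\le c_0$ and $j=0,1,2$,*

$$|D_P^{(j)}(t)|\le C\|P\|_2,\qquad D_1(t)\ge c.\tag{6}$$

*Moreover, every quadratic polynomial $g$ satisfies*

$$|D'_{g^2}(0)|\le C\|g\|_2\,D_{g^2}(0)^{1/2}.\tag{7}$$

*Proof.* The function $\Psi(z)=\mathbf Ee^{zf}$ continues analytically off the positive real axis, with

$$\log\Psi(z)=\sum_i\Big(\int_0^1\frac{2\lambda_i^2\tau z^2}{1-2\lambda_i\tau z}\,d\tau+\frac{b_i^2z^2}{2(1-2\lambda_iz)}\Big).\tag{8}$$

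For $z=re^{\mathrm i\vartheta}$ and $a\in[0,2]$,

$$\operatorname{Re}\frac{z^2}{1-az}=\frac{r^2(\cos2\vartheta-ar\cos\vartheta)}{|1-az|^2}.$$

This is nonpositive for $\pi/4\le|\vartheta|\le\pi/2$. It is at most $-cr^2/(1+r)$ when $|\vartheta|$ is within $\pi/24$ of $\pi/3$. In the latter sectors, therefore,

$$|\Psi(z)|\le Ce^{-c|z|}.\tag{9}$$

With $R=(I-2zA)^{-1}$, completing the square gives

$$\mathbf Ee^{zf(\xi+u)}=\Psi(z)\exp\big(zu^TARu+zb^TRu\big).$$

For $\pi/3\le|\vartheta|\le\pi/2$ we have $\|R\|\le2$. Differentiating at $u=0$ then bounds the Hilbert–Schmidt norm of the continuation of $\mathbf E\nabla^ke^{zf}$ by $C(1+|z|)^k|\Psi(z)|$. The Hermite expansion

$$\mathbf E[Pe^{zf}]=\sum_{k\le\deg P}\frac1{k!}\big\langle\mathbf E\nabla^kP,\ \mathbf E\nabla^ke^{zf}\big\rangle$$

shows that the continuation of $\mathbf E[Pe^{zf}]$ has modulus at most $C\|P\|_2(1+|z|)^{\deg P}|\Psi(z)|$.

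By Fourier inversion,

$$D_P^{(j)}(t)=\frac1{2\pi \mathrm i}\int(-z)^je^{-zt}\,\mathbf E[Pe^{zf}]\,dz$$

along the imaginary axis. The index with $\lambda_i=0\ne b_i$ provides Gaussian decay, so the contour may be moved to the rays $\vartheta=\pm\pi/3$. The upper bound in (6) now follows from (9).

Let $F$ be the distribution function of $f$. By (F1) and Hölder's inequality, $\mathbf E|f|\ge c$. Since $f$ has mean 0 and variance 1, this gives $c\le F(0)\le1-c$. By Chebyshev's inequality, $F(T)-F(0)\ge c$ for an absolute constant $T$. From (F3),

$$D_1(t)\ge F(t)\,\frac{F(T)-F(t)}{T-t}\qquad(t<T).\tag{10}$$

Thus $D_1(0)\ge c$, and the bound on $D_1'$ extends this to a fixed interval.

Finally, $D_{g^2}$ is nonnegative, and both it and its second derivative are bounded by $C\|g\|_2^2$ on $[-c_0,c_0]$. Taylor's formula at $t=\pm cD_{g^2}(0)^{1/2}/\|g\|_2$ gives (7), which is a form of Glaeser's inequality [6]. □

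**Lemma 2.** *Let $f$ be normalized, $k>0$, and $v_i\le1-k^2$ for all $i$. Then*

$$\operatorname{Cov}(\xi\mid f=0)\succeq c(k)\,(I-bb^T),$$

*where $c(k)>0$ depends only on $k$.*

*Proof.* Let $u$ be a unit vector with $\operatorname{Var}(u^T\xi\mid f=0)\le\eta^2$, where $\eta>0$. We show that $1-(u^Tb)^2\le C(k)\eta^2$. We may assume that $\eta$ is small in terms of $k$.

Put $\ell=u^T\xi-\mathbf E[u^T\xi\mid f=0]$. By Lemma 1, the conditional mean is bounded and $D_{\ell^2}\le C\eta^2$ on $[-\eta,\eta]$. Since $D_1\ge c$ there, Chebyshev's inequality gives

$$\mathbf P\big(|f|\le\eta,\ |\ell|\le C\eta\big)\ge c\eta.$$

Hence there is a number $a$ with $|a|\le C$ and $\mathbf P(|f|\le\eta\mid u^T\xi=a)\ge c$. Let $\Pi=I-uu^T$. By (F2),

$$\operatorname{Var}(f\mid u^T\xi=a)=2\|\Pi A\Pi\|_F^2+\|\Pi(b+2aAu)\|^2\le C\eta^2.$$

Let $\sigma=\|\Pi e_*\|$. Eigenvalue interlacing gives $\sum_{i\ne*}\lambda_i^2\le C\eta^2$, and $A\succeq\lambda_*e_*e_*^T$ gives $\lambda_*\sigma^2\le C\eta$. Also $\|\Pi Au\|\le\lambda_*\sigma+C\eta$, so

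$$\|\Pi b\|\le C(\eta+\lambda_*\sigma).$$

The distance from $b$ to the line $\mathbf Re_*$ is at most $\|\Pi b\|+\sigma$. Therefore $k^2\le1-v_*\le C(\eta^2+\sigma^2)$, which forces $\sigma\ge ck$. It follows that $\lambda_*\le C(k)\eta$, and so

$$1-(u^Tb)^2=\|\Pi b\|^2+2\|A\|_F^2\le C(k)\eta^2.\qquad\square$$

### 2.3. A local inequality

Let $y=\bar y+L\xi$ and $w=\bar w+M\xi$ take values in $\mathbf R^m$, and let $\ell_0,\ell_1$ be affine functions of $\xi$. Put

$$f=\|y\|^2+\ell_0,\qquad g=2y^Tw+\ell_1,\qquad h=\|w\|^2.\tag{11}$$

Split the rows into sets $I$ and $J$. We assume that the coordinates of $\xi$ are partitioned into groups $E_0$ and $E_i$, $i\in I$, with the following properties.

- For $i\in I$, the entries $y_i,w_i$ depend only on the group $E_i$.
- The quantities $y_J,w_J,\ell_0,\ell_1$ depend only on the group $E_0$.

**Lemma 3.** *In this setting, suppose that $f$ is normalized, that $D_g(0)=0$, and that $L_JL_J^T$ and $M_JM_J^T$ are $\kappa$-spread for some $\kappa\in(0,1]$. Put*

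$$G=D_{g^2}(0),\quad G'=D'_{g^2}(0),\quad H=D_h(0),\quad\omega=\lambda_*(1-v_*),\quad\mu=(\kappa+\omega^2)^{1/2}.$$

*Then $G'\le C_1G/\mu+2H$, where $C_1$ is an absolute constant.*

*Proof.* We begin with two observations. First, by (4) and $D_g(0)=0$, neither $G$ nor $G'$ changes when $g$ is replaced by $\tilde g=g-af$ with $a\in\mathbf R$. Second, $L^TL=A$ is diagonal. Hence each row $i\in I$ of $L$ has at most one nonzero entry, and $f$ depends on at most one coordinate in $E_i$.

Let $k>0$ be a small absolute constant, to be fixed in Case 1. The constants in that case do not depend on $k$.

**Case 1: some index, say 1, has $v_1\ge1-k^2$.**

*Step 1: coordinates.* Write $\xi=(\xi_1,\zeta)$, $A=\operatorname{diag}(\lambda,A')$ and $b=(b_1,b')$. We may assume $b_1\ge0$. Let $\bar\xi\in[0,1]$ solve $\lambda(\bar\xi^2-1)+b_1\bar\xi=0$, and put

$$\beta=(b_1^2+4\lambda^2)^{1/2},\quad p=b'/\beta,\quad z=\xi_1-\bar\xi+p^T\zeta,\quad\hat A=A'+\lambda pp^T,\quad\alpha=\|\hat A\|_F.$$

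For small $k$ we have $0.9\le\beta\le1.5$. In the coordinates $(z,\zeta)$,

$$f=\lambda z^2+Bz+S,\qquad B=\beta-2\lambda p^T\zeta,\qquad S=\zeta^T\hat A\zeta-\operatorname{Tr}A'.$$

Since $A'$ and $\lambda pp^T$ are positive semidefinite, each has Frobenius norm at most $\alpha$. Consequently,

$$\|p\|+\alpha\le Ck,\quad 0\le\mathbf ES\le\alpha,\quad\|S\|_2\le2\alpha,\quad\lambda\|p\|\le\sqrt{\lambda\alpha},\quad\omega\le C\alpha.\tag{12}$$

Choose $a$ so that the monomial $z$ does not occur in $\tilde g=g-af$. Then

$$\tilde g=\theta z^2+z\,d^T\zeta+g_0(\zeta).$$

Put $Y=|\theta|\alpha+\|d\|$ and $Z=\|g_0\|_2+\alpha Y$. Note that $\alpha^2\|\tilde g\|_2\le CZ$.

Let $\nu$ be the measure on $\{f=0\}$ with $D_P(0)=\int P\,d\nu$, given by the coarea formula. Define

$$\Omega=\{\zeta:|\lambda p^T\zeta|\le0.01,\ |S|\le0.01\},\qquad\Omega_0=\Omega\cap\{|p^T\zeta|\le1\}.$$

On $\Omega$ the discriminant $\Delta=B^2-4\lambda S$ lies in $[1/2,3]$. Over $\Omega$, the set $\{f=0\}$ consists of the two sheets

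$$z_+=-\frac{2S}{B+\sqrt\Delta},\qquad z_-=-\frac{B+\sqrt\Delta}{2\lambda},$$

on which $f_z:=\partial f/\partial z$ equals $\pm\sqrt\Delta$. The lower sheet is absent if $\lambda=0$. We have

$$|z_+|\le C|S|,\qquad|z_++S/\beta|\le C|S|\big(|S|+|\lambda p^T\zeta|\big).\tag{13}$$

On each sheet, $\nu$ has density $\varphi(\xi_1)/\sqrt\Delta$ with respect to the law of $\zeta$, where $\varphi$ is the normal density. This density is at most $C$. On the upper sheet over $\Omega_0$ it is at least $c$.

*Step 2: lower bounds for $G$ and $H$.* We have $\mathbf P(\zeta\notin\Omega_0)\le Ck^2$. For small $k$, (F1) and the Cauchy–Schwarz inequality therefore give

$$\|P\mathbf 1_{\Omega_0}\|_2\ge\tfrac12\|P\|_2\quad\text{for every quadratic }P(\zeta).\tag{14}$$

On the upper sheet, (13) gives $\|(\tilde g-g_0)\mathbf 1_\Omega\|_2\le C\alpha Y$. Applying (14) to $g_0$ yields

$$Z\le C\big(\sqrt G+\alpha Y\big).\tag{15}$$

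Write $y=y^0+zL_1+L_0\zeta$ and $w=w^0+zM_1+M_0\zeta$, where $L_1,M_1$ are the first columns of $L,M$. By (12) and (13), on the upper sheet $w$ differs from $w^0+M_0\zeta-SM_1/\beta$ by at most $C\alpha^{3/2}\|M_1\|$ in $L^2(\Omega)$. The latter vector has mean square

$$\|w^0-(\mathbf ES)M_1/\beta\|^2+\|M_0\|_F^2+2\alpha^2\|M_1\|^2/\beta^2.$$

Apply (14) to its components and use $|\mathbf ES|\le\alpha$. For small $k$ we obtain

$$H\ge c\big(\|w^0\|^2+\|M_0\|_F^2+\alpha^2\|M_1\|^2\big).\tag{16}$$

*Step 3: an upper bound for $G'$.* Put $\Theta=1-\Delta/\beta^2$ and $\chi=(1+\Theta+\dots+\Theta^8)/\beta^2$. These are polynomials in $\zeta$, with $\chi>0$ and $\|\Theta\|_2\le C\sqrt\alpha$. Since $\Delta=f_z^2-4\lambda f$,

$$1=\Theta^9+\chi\,(f_z^2-4\lambda f).$$

Multiplying by $\tilde g^2$ and using (4) gives

$$G'=D'_{\tilde g^2\Theta^9}(0)+\int\Gamma\,d\nu,\qquad\Gamma=\chi\big(2\tilde g\tilde g_zf_z-(2\lambda+\xi_1f_z)\tilde g^2\big).$$

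By (6) and (F1), the first term is at most $C\alpha^4\|\tilde g\|_2^2\le CZ^2$. We split the integral into three parts.

- *Outside $\Omega$.* By (6) and (12), $\nu(\zeta\notin\Omega)\le C\int\big((\lambda p^T\zeta)^{16}+S^8\big)d\nu\le C\alpha^8$. Also $\int\Gamma^2d\nu\le C\|\tilde g\|_2^4$. By Cauchy–Schwarz, this part is at most $CZ^2$.

- *The upper sheet.* Here $\Gamma\le C|\tilde g|\big(|\tilde g_z|+(1+|p^T\zeta|)|\tilde g|\big)$. By (13) and (F1), $\|\tilde g_z\mathbf 1_\Omega\|_2\le CY$ and $\|\tilde g\mathbf 1_\Omega\|_4\le CZ$ on this sheet. This part is at most $C\sqrt G(Y+Z)$.

- *The lower sheet.* Here $z_-\le-1/(2\lambda)$ and $|p^T\zeta|\le0.01/\lambda$. Thus $\xi_1\le1$ and $-\xi_1f_z\le C$. Moreover, $\tilde g_z=2(\tilde g-g_0)/z_--d^T\zeta$. Hence $\Gamma\le C|\tilde g|(|\tilde g|+|g_0|+|d^T\zeta|)$, and this part is at most $CG+C\sqrt G(Y+Z)$.

Combining these bounds with (15),

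$$G'\le C\big(G+\sqrt G\,Y+\alpha^2Y^2\big).\tag{17}$$

*Step 4: an upper bound for $Y$.* The quadratic terms of $f$ give $\|L_1\|^2=\lambda$ and $L_0^TL_0=\hat A$. Those of $\tilde g$ give

$$\theta=2L_1^TM_1-a\lambda,\qquad d=2M_0^TL_1+2L_0^TM_1+2a\lambda p.$$

By (16),

$$Y\le C\big(\sqrt H+\|L_0^TM_1\|+|a|\lambda(\alpha+\|p\|)\big).\tag{18}$$

Put $\mu_1=(\kappa+\alpha^2)^{1/2}$, so that $c\mu\le\mu_1\le2$. We claim that

$$Y\le C\big(\sqrt G/\mu_1+\sqrt{H/\mu_1}\big).\tag{19}$$

Suppose first that $\xi_1$ belongs to $E_i$ with $i\in I$. Then $L_1=\sigma e_i$ and $M_1=\eta e_i$ for scalars $\sigma,\eta$ with $\sigma^2=\lambda$. Row $i$ of $L_0$ is $-\sigma p^T$, so $\|L_0^TM_1\|\le|\eta|\|p\|$. Row $i$ of $M_0$ is $-\eta p^T$ plus a vector supported on $E_i$, while $p$ vanishes on $E_i$. Hence $|\eta|\|p\|\le\|M_0\|_F$.

Only row $i$ contributes to the monomial $z$ in $f$ and $g$. Thus $\beta=2\sigma y_i^0$ and $a\beta=2(\eta y_i^0+\sigma w_i^0)$, so

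$$a\lambda=\sigma\eta+2\sigma^3w_i^0/\beta.$$

Now (16) and (18) give $Y\le C\sqrt H$, which implies (19).

Suppose next that $\xi_1$ belongs to $E_0$, so that $L_1$ and $M_1$ are supported on $J$. The matrices $L_0$ and $M_0$ are the compositions of $L$ and $M$ with the map $\zeta\mapsto(-p^T\zeta,\zeta)$. This map is onto a hyperplane and does not decrease lengths. By the Courant–Fischer theorem, the $j$-th singular value of $L_0$ is at least the $(j+1)$-th of $L_J$, and likewise for $M$. Hence (3) gives

$$\alpha\ge\kappa\lambda,\qquad\|M_0\|_F^2\ge\kappa\|M_1\|^2.\tag{20}$$

By (16), $H\ge c\mu_1^2\|M_1\|^2$. Therefore

$$\|L_0^TM_1\|^2\le\alpha\|M_1\|^2\le CH/\mu_1.$$

This proves (19) if $\lambda=0$.

If $\lambda>0$, then $\alpha>0$. The quadratic part of $g_0$ has matrix $L_0^TM_0+M_0^TL_0-a\hat A$. Using (15) and (16),

$$|a|\alpha\le\|g_0\|_2+2\sqrt\alpha\,\|M_0\|_F\le C\big(\sqrt G+\alpha Y+\sqrt{\alpha H}\big).$$

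By (12), it follows that

$$|a|\lambda(\alpha+\|p\|)\le C|a|\sqrt{\lambda\alpha}\le C\big(\sqrt{\lambda G/\alpha}+\sqrt\alpha\,Y+\sqrt H\big).$$

For small $k$, the term $\sqrt\alpha\,Y$ can be absorbed into the left side of (18). Also $\lambda/\alpha\le\min\{1/\kappa,1/\alpha^2\}\le2/\mu_1^2$ by (20). This proves (19).

Finally, substitute (19) into (17) and use $\alpha\le\mu_1$. For small $k$,

$$G'\le C\big(G/\mu_1+\sqrt{GH/\mu_1}+\alpha H\big)\le CG/\mu+2H.$$

We now fix $k$.

**Case 2: $v_i\le1-k^2$ for all $i$.**

Put $\mu_2=(\kappa+\lambda_*^2)^{1/2}\ge\mu$. Lemmas 1 and 2 give

$$H\ge c\big(\|M\|_F^2-\|Mb\|^2\big).$$

A row $i\in I$ contributes at least $k^2$ times its squared norm to the expression in parentheses, because $b$ has at most one nonzero entry in $E_i$. The rows in $J$ contribute at least $\kappa\|M_J\|_F^2/2$ by (3). They also contribute at least $(1-\|b\|^2)\|M_J\|_F^2\ge2\lambda_*^2\|M_J\|_F^2$. Hence $H\ge c\mu_2^2\|M\|_F^2$.

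Write $g=\mathbf Eg+u^T\xi+e$, where $e=2(L\xi)^TM\xi-2\operatorname{Tr}L^TM$. Then

$$\|e\|_2^2\le C\lambda_*\|M\|_F^2\le CH/\mu_2.$$

Take $a=u^Tb$. By Lemma 2 and (6),

$$\|u^T\xi-af\|_2^2=\|u\|^2-(u^Tb)^2\le C\operatorname{Var}(u^T\xi\mid f=0)\le C\big(G+\|e\|_2^2\big).$$

Thus $\tilde g=g-af$ has variance at most $C(G+H/\mu_2)$. Since $D_{\tilde g}(0)=0$, (6) gives $|\mathbf E\tilde g|\le C\|\tilde g-\mathbf E\tilde g\|_2$. Hence $\|\tilde g\|_2^2\le C(G+H/\mu_2)$, and (7) yields

$$G'\le C\sqrt G\,(G+H/\mu_2)^{1/2}\le CG/\mu+2H.\qquad\square$$

### 2.4. Proof of Theorem 1

Write $\kappa=\kappa(V_J)$ and fix a line $x+\tau x'$. Add an independent term $\delta\xi_0$, with $\delta>0$, to the random function in (2). The law of a polynomial in Gaussian variables has connected support, so the resulting quantiles converge to $\rho_\varepsilon$ as $\delta\to0$. It therefore suffices to show that the quantile $t(\tau)$ of the smoothed function is convex. This quantile is smooth, and $x$ is arbitrary, so we need only prove $t''(0)\ge0$.

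Put $y=Vx$ and $w=Vx'$. Define $f,g,h$ by (11) with

$$\ell_0=2q^Tx+\delta\xi_0-t(0),\qquad\ell_1=2q^Tx'-t'(0).$$

Then

$$\mathbf P\big(f+\tau g+\tau^2h>t(\tau)-t(0)-\tau t'(0)\big)=\varepsilon.$$

Differentiating twice at $\tau=0$ gives

$$D_g(0)=0,\qquad D_1(0)\,t''(0)=2D_h(0)-D'_{g^2}(0).\tag{21}$$

For $h=0$ these are the formulas of Gouriéroux, Laurent and Scaillet [8].

The independence hypothesis provides the groups of coordinates required in Section 2.3. After a rotation within each group, fixing $\xi_0$, the quadratic part of $f$ is diagonal, with entries $\lambda_i^0\ge0$.

We next change measure as in the saddlepoint method [5]. By Lemma 1, $\mathbf P(f>\mathbf Ef)\ge c$. Since $\mathbf P(f>0)=\varepsilon\le e^{-C_0}$, we have $\mathbf Ef<0$ when $C_0$ is large. The derivative of $\log\mathbf Ee^{sf}$ tends to infinity at the right end of its domain. Hence there is $s>0$ such that $f$ has mean zero under

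$$d\tilde{\mathbf P}\propto e^{sf}\,d\mathbf P.$$

Rescaling $f,g,h$ by a common positive factor, and $s$ by its inverse, we may assume that $f$ has variance 1 under $\tilde{\mathbf P}$.

Under $\tilde{\mathbf P}$ the coordinates remain independent and Gaussian, with variances $R_i=(1-2s\lambda_i^0)^{-1}$. Standardize them. Then $f$ is normalized, with $\lambda_i=\lambda_i^0R_i$ and

$$R_i=1+2s\lambda_i.$$

Each eigenvalue of the covariance matrices of $y_J$ and $w_J$ has been multiplied by a factor in $[1,R_*]$. These matrices are therefore $(\kappa/R_*)$-spread, and Lemma 3 applies with

$$\mu^2=\kappa/R_*+\omega^2.$$

The old densities $D_P(t)$ equal the new ones multiplied by $e^{-st}/\Psi(-s)$. By (21), $t''(0)$ has the sign of $2H+sG-G'$. It remains to show that $s\mu\ge C_1$.

Put $K=s^2\sum_iv_i/R_i$. Formula (8) gives $\log\Psi(-s)\le K$. By (6),

$$\varepsilon=\frac{\tilde{\mathbf E}\big[e^{-sf}\mathbf 1_{f>0}\big]}{\Psi(-s)}\ge c\,e^{-s-K}.$$

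Since $K\ge s^2/(1+2s)$, it follows that $\log(1/\varepsilon)\le C(1+K)$. Moreover,

$$R_*\sum_i\frac{v_i}{R_i}\le1+R_*(1-v_*)\le2+2s\omega.$$

Combining these estimates,

$$C_0\le\kappa\log(1/\varepsilon)\le C\Big(1+\frac{\kappa s^2}{R_*}(1+s\omega)\Big)\le C(1+s\mu)^3.$$

For a sufficiently large absolute constant $C_0$, this forces $s\mu\ge C_1$. □

### 2.5. Proof of Theorem 2

Let $u=\Phi^{-1}(1-\varepsilon)>0$. The bound $\varepsilon\le\frac12e^{-u^2/2}$ gives $1+u^2<2\log(1/\varepsilon)$. Hence there is an $x$ for which the eigenvalues of $\operatorname{Cov}(Vx)$ satisfy

$$\sigma_1>0,\qquad\eta:=\Big(\sum_{j\ge2}\sigma_j^2\Big)^{1/2}\Big/\sigma_1<\frac1{1+u^2}.$$

In suitable coordinates, $\|Vx\|^2$ is $\sigma_1Q$ plus an affine function of $\xi$, where

$$Q=\xi_1^2+\sum_{j\ge2}(\sigma_j/\sigma_1)\xi_j^2.$$

Let $\xi_0$ be a further independent standard Gaussian variable, and put

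$$\zeta_1=\xi_1\cos\vartheta+\xi_0\sin\vartheta,\qquad\zeta_2=-\xi_1\sin\vartheta+\xi_0\cos\vartheta,\qquad\sin^2\vartheta=\frac1{u^2+2}.$$

Let $x'$ be the coordinate vector of the zero column. Since $x$ and $x'$ are linearly independent, we can choose $q$ so that the random function in (2), evaluated at $x+\tau x'$, is $\sigma_1/\delta$ times

$$(\zeta_1+\delta Q)+\tau(\zeta_1+\delta a\zeta_2).$$

Here $\delta>0$ and $a$ are parameters. Let $t(\tau)$ be the quantile of this expression. Put $f=\zeta_1+\delta Q$ and $P=a\zeta_2-Q$. The coefficient of $\tau$ is $f+\delta P$, so (21) and (4) give

$$D_1(t(0))\,t''(0)=-\delta^2D'_{(P-\bar P)^2}(t(0)),\qquad\bar P=\mathbf E[P\mid f=t(0)].$$

As $\delta\to0$, we have $t(0)\to u$. The derivative on the right tends to $\varphi(u)\big(v'(u)-uv(u)\big)$, where

$$v(t)=\operatorname{Var}(P\mid\zeta_1=t)=(a+t\sin2\vartheta)^2+2\sin^4\vartheta+2\eta^2.$$

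Choose $a$ so that $a+u\sin2\vartheta=(\sin2\vartheta)/u$. Then

$$v'(u)-uv(u)=\frac{2}{u(u^2+2)}-2u\eta^2>0,$$

because $u^2(u^2+2)<(1+u^2)^2$. Hence $t''(0)<0$ for small $\delta$.

Changing the mean of $q$ adds an arbitrary affine function of $\tau$ to the quantile. We can therefore make the quantile positive at $\tau=0$ and negative at two points $\pm\tau_0$. □

### 2.6. Evaluating the constraint

After a spectral decomposition and an affine change of scale, evaluating $\rho_\varepsilon(x)$ amounts to finding a quantile of a function of the form (5). Numerical inversion for such distributions goes back to Imhof [11]. The estimate (9) gives a bound that is uniform in the coefficients.

**Lemma 4.** *Fix $\varepsilon\le\varepsilon_0$. Given the coefficients in (5), the $(1-\varepsilon)$-quantile of $f$ can be computed to within $\delta\le1/2$ using $O(N\log^3(1/\delta))$ arithmetic operations and evaluations of elementary functions.*

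*Proof.* The quantile lies in $[0,T]$, where $T=2/\sqrt\varepsilon$. Moving the inversion contour as in Lemma 1 gives, for $t\ge0$,

$$\mathbf P(f>t)=\frac13+\frac1\pi\int_{-\infty}^\infty\operatorname{Im}\big(e^{-zt}\Psi(z)\big)\,dv,\qquad z=e^{v+\mathrm i\pi/3}.$$

By (9) and a limit, this holds even if no index has $\lambda_i=0\ne b_i$.

The integrand extends analytically to $|\operatorname{Im}v|\le\pi/24$ and is $O(e^{-|\operatorname{Re}v|})$ there, uniformly for $t\in[0,T]$. The trapezoidal rule with step $1/k$ therefore has error $O(e^{-ck})$ [19, Theorem 5.1], and so does its truncation to $|v|\le k$. The truncated rule uses $O(k^2)$ nodes.

By (10), the density of $f$ is at least $c\varepsilon^{3/2}$ between 0 and the $(1-\varepsilon/2)$-quantile. Bisection with $O(\log(1/\delta))$ steps and $k=O(\log(1/\delta))$ thus attains the required accuracy. □

Under the hypotheses of Theorem 1, problem (1) is therefore a convex program with an efficient evaluation oracle for its chance constraints. This is the setting of the ellipsoid method [9].

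## 3. Applications

We now consider chance-constrained versions of four models from [7].

### 3.1. Factorized models

Consider the constraint $x^TV^TFVx+2q^Tx+\gamma\le0$, with $F\succeq0$ and $\gamma$ fixed. In the Gaussian counterpart of the factorized uncertainty set of [7], the columns of $V-\mathbf EV$ are independent with laws $\mathcal N(0,r_i^2G^{-1})$. The vector $q$ is Gaussian and independent of $V$.

Let $U$ be an orthogonal matrix that diagonalizes $F^{1/2}G^{-1}F^{1/2}$. The rows of $U^TF^{1/2}V$ are independent. By Corollary 1(a), the chance constraint is convex for $\varepsilon\le\varepsilon_0$. No relation between the covariance of $q$ and the numbers $r_i$ is needed.

If $q$ is correlated with $V$, Theorem 1 still applies whenever $F^{1/2}G^{-1}F^{1/2}$ is $\kappa$-spread for some $\kappa\le1$ with $\kappa\log(1/\varepsilon)\ge C_0$.

### 3.2. Least squares with deterministic and stochastic errors

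Suppose that row $i$ of a matrix $A$ is

$$a_i=a_i^0+\sum_jv_i^ja_i^j+\sum_ju_i^j\eta_i^j.$$

The vectors $\eta_i^j\sim\mathcal N(0,\Omega_i^j)$ are independent, and the unknown parameters satisfy $\|v_i\|\le1$ and $\|u_i\|\le1$. Goldfarb and Iyengar minimize the worst-case mean of $\|Ax-b\|^2$. Consider instead the worst-case $(1-\varepsilon)$-quantile of $\|Ax-b\|$.

For $\varepsilon\le\varepsilon_0$, Corollary 1(b) shows that the worst case maximizes the absolute mean and the variance of each residual separately. The problem is therefore equivalent to

$$\begin{array}{ll}\text{minimize}&N_\varepsilon(y,r)\\ \text{subject to}&|(a_i^0)^Tx-b_i|+\big\|\big((a_i^j)^Tx\big)_j\big\|\le y_i\quad\text{for all }i,\\&\|(\Omega_i^j)^{1/2}x\|\le r_i\quad\text{for all }i,j.\end{array}$$

This exact reformulation minimizes a norm subject to SOC constraints. The norm depends only on $\varepsilon$ and the number of rows.

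### 3.3. Channel equalization

Let $T_g$ denote convolution with a finite filter $g$. For filters $g_j$, channel estimates $h_j$ and a target response $d$, the equalization error is

$$\sum_jT_{g_j}(h_j+u_j\eta_j)-d.$$

Here the $\eta_j\sim\mathcal N(0,\Omega_j)$ are independent and the noise levels $u_j$ are unknown. The entries of the error are correlated, with covariance $\sum_ju_j^2T_{g_j}\Omega_jT_{g_j}^T$.

Convolution with a nonzero filter is injective. If every $\Omega_j$ has rank at least two, this covariance never has rank one. As in Corollary 2, it is then $\kappa$-spread for some $\kappa\in(0,1]$. The same $\kappa$ serves for all $u$, because $u_j$ can be absorbed into $g_j$. Hence, for $\varepsilon\le e^{-C_0/\kappa}$, the worst-case quantile of the squared error is convex in the filters.

### 3.4. Estimation with uncertain covariances

A linear estimator with gain $K$ has error $(I-KC)\eta+Kd$, where $\eta\sim\mathcal N(0,\Sigma)$ and $d\sim\mathcal N(0,D)$ are independent. This error has the law of $L\xi$ with

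$$L=\big[(I-KC)\Sigma^{1/2},\ KD^{1/2}\big],$$

which is affine in $K$. By Corollary 1(c), for $\varepsilon\le\varepsilon_0$ the $(1-\varepsilon)$-quantile of the norm of the error is convex in $K$. So is its supremum over any uncertainty set for $(\Sigma,D)$.

## 4. Conclusion

A Gaussian convex quadratic chance constraint with independent rows and an independent linear term is convex below an absolute risk level. When arbitrary correlation with the linear term is allowed, the critical value of $\log(1/\varepsilon)$ is of order $1/\kappa(V)$. Rank-one covariance matrices are then the only obstruction to convexity at small risk levels.

The proof does not give a useful numerical value of $\varepsilon_0$, and we do not claim that it covers levels such as $0.05$. The best possible value is at most $1/e$. Indeed, for the two independent squares considered in [15], polar coordinates give

$$\mathbf P\big((1+\tau)^2\xi_1^2+(1-\tau)^2\xi_2^2>2\Lambda\big)=e^{-\Lambda}\big(1+\Lambda(\Lambda-1)\tau^2+O(\tau^4)\big),$$

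which rules out convexity when $\Lambda=\log(1/\varepsilon)<1$. Determining the best value remains open. Our results concern individual constraints and do not address several quadratic inequalities required to hold jointly.
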